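# Crowd Size and Message Complexity of Shuffle-Private Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning (RL) under shuffle differential privacy can match the leading term of the non-private regret, but the known protocol mixes a constant fraction of all users at once and has each user send a message for every counter. We ask what is possible when the shuffler mixes at most $n$ users at a time and accepts at most $m$ messages, of any length, from each. With $X$ states, $A$ actions, horizon $H$, privacy budget $\varepsilon$ and sufficiently many episodes $K$, the minimax regret is
$$\tilde\Theta\Bigg(\sqrt{XAH^3K\Big(1+\frac{\min\{H,(XH)^{2/3}\}}{m}+\frac{XH}{n\varepsilon^2}\Big)}\Bigg).$$
This holds when $X\ge H^{\Omega(1)}$ and every reachable state can be reached with inverse-polynomial probability. Without the reachability condition, our upper bound has $XH^2$ in the last fraction, so it remains tight whenever $n\ge XH^2/\varepsilon^2$. In particular, single-message protocols lose a polynomial factor in the leading term however large the crowd, while a crowd size independent of $K$ suffices for near-optimal regret. The algorithm runs in polynomial time.

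**Index Terms:** reinforcement learning, shuffle differential privacy, message complexity, minimax regret.

## I. Introduction

In the shuffle model, users pass randomized messages through a shuffler, which mixes a batch of them before the learner sees anything. Bai, Talebi, Zhao, Cheng and Chen [1] brought this model to episodic RL. Their algorithm SDP-PE has regret $\tilde O(\sqrt{XAH^3K}+X^3AH^6/\varepsilon)$, so privacy leaves the leading term unchanged.

SDP-PE makes two heavy demands on the shuffler. Its last batches contain $\Theta(K)$ users, whose messages must all be held before any is released. Each user in these batches also sends a message for each of $\Theta(X^2AH)$ counters. We ask whether these demands are necessary:

*If the shuffler mixes at most $n$ users at a time and accepts at most $m$ messages from each, what is the best possible regret?*

Message length is unrestricted, so without privacy $n=m=1$ would cost nothing. With privacy, the answer is governed by
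$$\kappa=\min\{\sqrt H,(XH)^{1/3}\},\qquad \mathcal R(n,m)=\sqrt{XAH^3K\Big(1+\frac{\kappa^2}{m}+\frac{XH}{n\varepsilon^2}\Big)}.$$

Our contributions are as follows.

- **Lower bound.** Every protocol has regret $\tilde\Omega(\mathcal R(n,m))$, even with adaptive batch sizes and encoders. The non-private rate therefore requires $\tilde\Omega(\kappa^2)$ messages per user and crowds of size $\tilde\Omega(XH/\varepsilon^2)$.
- **Algorithm.** A variance-reduced Q-learning method with a fixed batch size attains $\mathcal R(n,m)$ under the reachability condition. On arbitrary MDPs it loses a factor $\sqrt H$ in the crowd term only.
- **Privatizer.** We give a vector summation protocol for all $n$ and $m$. Its sampling error depends on the $\ell_1$ norm of the input and its privacy noise on the $\ell_2$ norm. This is why the two costs add.

**Table I.** Leading regret terms, up to logarithms. Theorems 4 and 7 give the conditions.

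| Result | Crowd | Messages | Regret |
|---|---|---|---|
| SDP-PE [1] | $\Theta(K)$ | $\Omega(X^2AH)$ | $\sqrt{XAH^3K}$ |
| DP-UCBVI, pure local privacy [2] | $1$ | $1$ | $X^2AH^3\sqrt K/\varepsilon$ |
| This paper, all MDPs | $n$ | $m$ | $\mathcal R(n,m)+XH^{5/2}\sqrt{AK/n}/\varepsilon$ |
| This paper, with reachability | $n$ | $m$ | $\mathcal R(n,m)$ |
| This paper, lower bound for both classes | $n$ | $m$ | $\mathcal R(n,m)$ |

Section II formulates the problem. Sections III–V give the algorithm and its guarantees, and Section VI gives the lower bound. Sections VII–IX contain discussion, related work and conclusions. Proofs are in the appendices.

## II. Preliminaries and Problem Formulation

### A. Episodic Reinforcement Learning

As in [1], the MDP has step-dependent transitions, binary rewards and a fixed initial distribution. Assume $X,A,H\ge2$. A *triple* $z=(h,x,a)$ produces an *outcome* $o=(r,x')$ with law $P_z$, and $P_zf$ is the mean of $f(o)$. Policy $\pi$ visits $z$ with probability $\mu^\pi(z)$. A deterministic policy *selects* $z$ if $\pi_h(x)=a$. We study
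$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\big[V_1^\star(x_1^k)-V_1^{\pi_k}(x_1^k)\big].$$

For $p\in[0,1]$, let $\mathcal M_p$ contain the MDPs in which each pair $(h,x)$ is either unreachable or reached with probability at least $p$ by some policy. Thus $\mathcal M_0$ contains all MDPs.

### B. Shuffle Privacy with Limited Resources

User $k$ has private data $U_k$: an initial state, an outcome for every triple, and a seed for executing randomized policies. The MDP draws these independently across users. The data and the policy determine the trajectory.

**Definition 1.** An *$(n,m)$-protocol* serves users in consecutive batches of size at most $n$. Before each batch, the learner chooses its size and each member's policy and randomized encoder. Each member encodes her trajectory into at most $m$ finite strings. The learner receives the batch's strings in uniformly random order.

The *transcript* $\mathcal T$ consists of the learner's randomness and everything it receives. The protocol is *$(\varepsilon,\beta)$-SDP* if, for all user sequences $U,U'$ differing in one entry and all events $F$,
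$$\mathbb P_U(\mathcal T\in F)\le e^\varepsilon\,\mathbb P_{U'}(\mathcal T\in F)+\beta .$$

We seek the minimax regret of these protocols for $\varepsilon,\beta\in(0,1)$. Throughout, $C$ denotes a sufficiently large absolute constant, $\iota=\lceil C\log(XAHK/(\varepsilon\beta))\rceil$, and tildes hide powers of $\iota$. "With high probability" means with probability at least $1-1/K$.

## III. Algorithm Design

We may assume $m\le H$ and $n\le\lceil XH^2/\varepsilon^2\rceil$, since reducing them to these values changes our bound by a constant factor. Every batch has $n$ users, except that a final incomplete batch sends nothing. The algorithm is given $p$ and sets
$$\sigma=\frac1{\varepsilon\sqrt n},\qquad (\Gamma,\alpha)=\begin{cases}(\sqrt H,\,p)&p>0,\\(H,\,1)&p=0,\end{cases}\qquad \rho=\frac{\alpha}{5XH^4}.$$

**Definition 2.** For a table $Q$, let $V_h(x)=\max_aQ(h,x,a)$ and $V_{H+1}=0$. Its temporal-difference (TD) error is $\delta^Q(z,o)=r+V_{h+1}(x')-Q(z)$. The table is *valid* if $0\le Q(z)\le H-h+1$ and $P_z\delta^Q\le0$ for every $z$.

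Backward induction shows that a valid table satisfies $Q\ge Q^\star$.

### A. Private Sums

Each user submits a vector $y$ whose coordinates have public weights $w_i\in[1,\sqrt H]$. The vector is *admissible* if
$$\sum_i\big(y_i^2+|y_i|/w_i\big)\le1.$$
A user replaces an inadmissible vector by zero. The Privatizer of Section V returns an unbiased estimate of the batch sum.

### B. Warm Start

Initially every triple is *unknown*. A trajectory *escapes* if it visits an unknown triple. Repeat the following round until it produces no new known triple.

1. Choose a deterministic policy $\pi$ that maximizes the escape probability from every state, using the estimates $\hat P_z$ at known triples.
2. Run $\pi$ for $\tilde O(X^2H^2\rho^{-4}\varepsilon^{-2})$ episodes. Each user submits $1/(2H)$ times the indicator vector of her pairs $(z,o)$, with weights $1$. Rescale, average and take positive parts to obtain estimates $\hat\mu(z,o)$.
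3. Declare an unknown $z$ known if $\sum_o\hat\mu(z,o)\ge\rho$, and normalize $\hat\mu(z,\cdot)$ to obtain $\hat P_z$.

Next compute two tables by backward induction. At unknown triples, $Q^0=H-h+1$ and $Q^-=0$. At known triples,
$$Q^0=\min\{H-h+1,\ \hat P_z(r+V^0_{h+1})+H\rho\},\qquad Q^-=\max\{0,\ \hat P_z(r+V^-_{h+1})-H\rho\}.$$
Put $u=Q^0-Q^-$. At known triples, define a control variate and its variance proxy by
$$c=\delta^{Q^0},\qquad v(z)=1+\hat P_z\big(c^2+\kappa H|c|/m\big).$$
At unknown triples, set $c=0$ and $v=1$.

**Lemma 3.** With high probability:

1. $Q^0$ is valid, $Q^0-Q^\star\le u$, and $|P_zc|\le1/H$ for all $z$.
2. Every deterministic policy satisfies $\sum_z\mu^\pi(z)u(z)\le1/H$ and $\sum_z\mu^\pi(z)v(z)\le13H^2(1+\kappa^2/m)$.
3. If $p>0$, every reachable triple is known and has $u(z)\le1$.

### C. Main Phase

Set $\Lambda=60\iota$ and $\ell=C\iota^4$. Each triple divides time into its own *stages*. It has stage counters $\hat\nu,\hat G,t$ and running counters $\hat N,\hat C,T$, all initially zero.

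**Algorithm 1.** Run the warm start and set $Q=Q^0$. Then, for each batch:

1. Deploy a deterministic greedy policy $\pi$ for $Q$.
2. Each user submits a vector with three coordinates per triple, of weights $(\sqrt H,\kappa,\sqrt H)$. They vanish at unvisited triples. At a visited $z$ with outcome $o$, they equal
$$\frac1\Lambda\Big(\frac1{\sqrt H},\ \frac{c(z,o)}H,\ \frac{\delta^Q(z,o)-c(z,o)}\Gamma\Big).$$
3. For each selected $z$, undo the scaling of the three private sums. Add the first to $\hat\nu$ and $\hat N$, the second to $\hat C$, and the third to $\hat G$. Add $n$ to $t$ and $T$.
4. For each selected $z$, put $E=8\ell^2(H^2+\sigma\sqrt{HT})$. If $\hat\nu\ge E+(\hat N-\hat\nu)/(32H)$, close its stage by computing
$$\hat S=-\hat G-\frac{\hat\nu}{\hat N}\hat C,$$
$$e=4\ell\Big[\frac{\hat\nu}{\hat N}\Big(\sqrt{v\hat N}+H\sigma\sqrt T\Big)+\sqrt{(1+H^2u)\hat\nu}+\Gamma\sigma\sqrt t+H^2\Big].$$
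Decrease $Q(z)$ by $(\hat S-e)_+/(2\hat\nu)$, stopping at zero, and reset the stage counters.

The fixed part $c$ of the TD error is estimated from all main-phase data. Only the changing part is forgotten between stages.

## IV. Performance Guarantee

**Theorem 4.** For all $n,m\ge1$ and $p\in[0,1]$, Algorithm 1 is a polynomial-time $(\varepsilon,\beta)$-SDP $(n,m)$-protocol. On $\mathcal M_p$,
$$\mathrm{Regret}(K)\le\tilde O\Bigg(\sqrt{XAH^3K\Big(1+\frac{\kappa^2}m+\frac{X\Gamma^2}{n\varepsilon^2}\Big)}+\frac{X^7AH^{20}}{\alpha^4\varepsilon^2}\Bigg).$$

The next lemma ensures that users' vectors are almost always admissible. Its first bound controls the privacy noise, and its second controls the number of messages.

**Lemma 5.** Let $Q$ be valid, and let $\delta_h$ be its TD errors along a trajectory of any deterministic policy. Then
$$\mathbb E\sum_h\delta_h^2\le12H^2,\qquad \mathbb E\sum_h|\delta_h|\le4\kappa H,$$
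$$\mathbb P\Big(\sum_h\Big[\frac{\delta_h^2}{H^2}+\frac{|\delta_h|}{\kappa H}\Big]>34\iota\Big)\le2^{-\iota}.$$

## V. Privacy Guarantee

Each message hides at most one informative token among Poisson-distributed decoys. The *levels* of coordinate $i$ are the numbers $b\in\{1,\frac12,\frac14,\dots\}$ with $b\ge1/w_i$. A *token* is a label $\tau=(i,\pm,b)$.

For admissible $y$, let $b_i$ be the smallest level that is at least $|y_i|$. Give the token $(i,\operatorname{sign}y_i,b_i)$ mass $\phi_y(\tau)=|y_i|b_i/4$, and give all other tokens mass zero. Set
$$\lambda=\frac{n\varepsilon^2}{Cm\iota^3},\qquad q(i,\pm,b)=\frac{b^2}{\lambda}.$$
Since $|y_i|\le b_i\le2\max\{|y_i|,1/w_i\}$,
$$\sum_\tau\phi_y(\tau)\le\frac12,\qquad \frac{\phi_y(\tau)}{q(\tau)}\le\lambda.\tag{1}$$

Independently for each of $m$ slots, the user draws independent counts $W(\tau)\sim\mathrm{Poisson}(q(\tau))$. She adds one token drawn from $\phi_y$, or none with the remaining probability. The slot index and the whole vector $W$ form one message. Her contribution to the estimate is
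$$Z_i=\frac1m\sum_{\text{slots}}\sum_b\frac4b\big[W(i,+,b)-W(i,-,b)\big].$$
The batch sum of $Z$ can be computed from the shuffled messages.

**Lemma 6.** The shuffled output of $n$ users is $(\varepsilon,\beta)$-differentially private. For a random admissible $y$, we have $\mathbb EZ_i=\mathbb Ey_i$ and, whenever $|\eta|\le1/(8w_i)$,
$$\log\mathbb Ee^{\eta(Z_i-\mathbb EZ_i)}\le\eta^2\Big(\mathbb E\Big[y_i^2+\frac{4w_i|y_i|}m\Big]+O(\iota^4\sigma^2)\Big).$$

## VI. Lower Bound

**Theorem 7.** Let $H\ge C$, $X\ge C\log^2H$, $\beta\le\varepsilon^2/(XH^2)$ and $K\ge X^4A^2H^6/\varepsilon^6$. Put $D=\lceil\log H/\log X\rceil$. For every $(\varepsilon,\beta)$-SDP $(n,m)$-protocol, some MDP in $\mathcal M_{1/(2XH)}$ has
$$\mathrm{Regret}(K)\ge C^{-D}\sqrt{XAH^3K\Big(1+\frac{\kappa^2}{m\log K}+\frac{XH}{n\varepsilon^2}\Big)}.$$

Combining Theorems 4 and 7 gives the main result.

**Corollary 8.** Fix $a>0$. Suppose $X\ge H^a$, $H$ is large enough in terms of $a$, and $\beta\le\varepsilon^2/(XH^2)$. Suppose $K$ exceeds a fixed polynomial in $X,A,H,1/\varepsilon,1/\alpha$. Then the minimax regret is $\tilde\Theta(\mathcal R(n,m))$ in both of these cases:

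- on $\mathcal M_p$ with $0<p\le1/(2XH)$, for all $n$ and $m$;
- on all MDPs, for all $m$ and all $n\ge XH^2/\varepsilon^2$.

### A. Hard Instances

A *gadget* is a layered Markov chain with one source and two equally likely terminals, $+$ and $-$. Its *width* is the size of its largest layer. Let $f(i)$ be the probability of ending at $+$ from node $i$.

An *$(M,\mu,\gamma)$-marking* is a set of $M$ nodes, each visited with probability $\mu$. Each marked node $i$ must have two equally likely successors with $f(i^+)-f(i^-)\ge\gamma$.

**Lemma 9.** Under the hypotheses of Theorem 7, some marked gadget of width at most $X$ and length at most $H/2$ satisfies
$$M\ge C^{-D}XH,\qquad C^{-D}\kappa\le\gamma^{-1}\le\sqrt{2H},\qquad C^{-D}\le M\mu\gamma^2\le1.$$
Each of its nodes is visited with probability at least $\mu\ge1/(XH)$.

For $\theta\in\{0,\dots,A\}^M$, define an MDP that runs this gadget and then stays at the terminal reached. Each step at $+$ pays $1$, and all other steps pay $0$. At marked node $i$, action $a$ leads to $i^+$ with probability $(1+\Delta\mathbf 1\{a=\theta_i\})/2$. Elsewhere actions have no effect. We will choose
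$$\Delta\le\frac{\varepsilon^2}{8XH^2\sqrt A}\le\frac{\gamma}{8H}.\tag{2}$$
Under any policy, every trajectory probability is then within a factor $2$ of its value at $\theta=0$. Hence these MDPs lie in $\mathcal M_{1/(2XH)}$.

### B. Information in the Transcript

Let $\mathbb P_\theta$ be the transcript law, and let $\theta^{i\to a}$ be $\theta$ with entry $i$ set to $a$.

**Lemma 10.** Under (2) and the hypotheses of Theorem 7, every $\theta$ satisfies
$$\sum_{i:\theta_i=0}\sum_{a=1}^A\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^{i\to a}})\le\Delta^2KI,$$
where
$$I=\min\big\{2\gamma^{-2},\ 2m\ln(2mK)+5,\ 16n\varepsilon^2\mu\big\}.$$

## VII. Discussion

**The two resources are not interchangeable.** When $X\ge\sqrt H$, single-message protocols have regret $\tilde\Omega(\sqrt{XAH^4K})$ for every crowd size. Conversely, no number of messages removes the term $XH^2\sqrt{AK/n}/\varepsilon$. Neither threshold, $\kappa^2$ or $XH/\varepsilon^2$, depends on $A$.

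**Local privacy.** The case $n=1$ is approximate local privacy with adaptive encoders. The leading term is then $\tilde O(XH^{5/2}\sqrt{AK}/\varepsilon)$ on all MDPs, and $\tilde\Theta(XH^2\sqrt{AK}/\varepsilon)$ in the first case of Corollary 8.

**Limitations.** For small crowds and unrestricted MDPs, our bounds differ by up to $\sqrt H$. For $X=H^{o(1)}$, the lower bound loses the factor $C^D=H^{o(1)}$, and we claim none for $X<C\log^2H$. The unoptimized warm start makes our additive term much larger than that of [1], so the results concern the coefficient of $\sqrt K$.

## VIII. Related Work

**Private RL.** The closest work is [1], which does not constrain crowds or messages. Qiao and Wang [2] treat joint and local privacy. For time-homogeneous MDPs and a fixed, purely private local encoder, Richard [3] proves bounds $\Omega(HX\sqrt{AK}/\varepsilon)$ and $\tilde O(H^2X^2\sqrt{AK}/\varepsilon)$. He too samples steps to report and saves a factor $\sqrt A$ through deterministic policies. In that model, Yang [4] proves $\Omega(H^2X\sqrt K/\varepsilon)$ for $A=2$ and $X\gtrsim H^4$. We know of no earlier RL regret lower bound in terms of $n$ and $m$.

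**Shuffle protocols and lower bounds.** Our privacy proof uses the blanket decomposition of [5], and Poisson noise for shuffled counting appears in [6]. Enumerating the messages that one user might have sent is an established lower-bound technique [7], [8]. Asi et al. [8] use it for the message complexity of vector means. Lemma 10 combines it with information-constrained estimation [9] and the score attack [10].

**The coin problem.** Braverman, Garg and Zamir [11] found the exponent $1/3$ as the threshold for detecting a coin's bias with a narrow branching program. Lemmas 5 and 9 are MDP counterparts of that phenomenon, and our gadget follows their idea of recursion in small width. Both lemmas are proved here.

**RL techniques.** The warm start follows $E^3$ [12]. The stages and control variate adapt reference-advantage Q-learning [13]. Sampling according to TD error is familiar from prioritized replay [14].

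## IX. Conclusion and Future Work

In the first setting of Corollary 8, shuffle-private RL attains the non-private leading term exactly when $m\gtrsim\min\{H,(XH)^{2/3}\}$ and $n\gtrsim XH/\varepsilon^2$, up to logarithms. It remains open whether very rarely reachable states raise the crowd threshold, and how far the additive term can be reduced.

## Appendix A. Supporting Lemmas

**Lemma 11 (martingale Bernstein).** Suppose $\log\mathbb E_{k-1}e^{\eta\xi_k}\le\eta^2v_k$ for $|\eta|\le1/B$, where $B\ge1$ and $v_k\le\bar v$ is predictable. Except with probability $O(K\log(K\bar v+2))e^{-\iota}$, every interval in $[K]$ satisfies
$$\Big|\sum\xi_k\Big|=O\Big(\sqrt{\iota\sum v_k}+B\iota\Big).$$

*Proof.* Apply Ville's inequality to $\exp(\eta\sum\xi_k-\eta^2\sum v_k)$ for each starting time and each $\eta=\pm2^{-j}/B$ with $0\le j\le\log_2(K\bar v+2)$. Then optimize $j$. ∎

**Lemma 12 (advanced composition [15]).** A composition of $m$ mechanisms, each $(\varepsilon_1,\beta_1)$-private, is $\big(\sqrt{2m\iota}\,\varepsilon_1+m\varepsilon_1(e^{\varepsilon_1}-1),\ m\beta_1+e^{-\iota}\big)$-private.

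## Appendix B. Proofs of the Results

### A. Proof of Lemma 5

Let $Y_h=V_h(x_h)/H\in[0,1]$, and let $\mu_h$ be the law of $x_h$. Define
$$d_h=Y_h-\mathbb E[Y_{h+1}\mid x_h],\qquad \xi_h=Y_{h+1}-\mathbb E[Y_{h+1}\mid x_h],$$
and $j_h(x)=\mathbb E[|\xi_h|\mid x_h=x]$. Validity gives $d_h\ge(V_h(x_h)-Q(z_h))/H\ge0$. Consequently,
$$\mathbb E\sum_hd_h\le1,\qquad \frac{|\delta_h|}H\le\frac1H+|\xi_h|+d_h.\tag{3}$$

Sum the identity $\mathbb E(Y_{h+1}-Y_h)^2=\mathbb EY_{h+1}^2-\mathbb EY_h^2+2\mathbb E[Y_hd_h]$ and use $Y_{H+1}=0$. This gives
$$\sum_{h,x}\mu_h(x)j_h(x)^2\le\mathbb E\sum_h\xi_h^2\le2.\tag{4}$$

Now run an independent copy of the trajectory, and condition on both states at step $h$. By Jensen's inequality, the conditional mean of $|Y_{h+1}-Y'_{h+1}|$ is at least $|Y_h-Y'_h|-d_h-d'_h$. If both states equal $x$, it is also at least $j_h(x)$. Therefore
$$\mathbb E|Y_{h+1}-Y'_{h+1}|\ge\mathbb E|Y_h-Y'_h|-2\mathbb Ed_h+\sum_x\mu_h(x)^2j_h(x).$$
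Summing yields $\sum\mu^2j\le2$. Hölder's inequality now gives
$$\sum_{h,x}\mu j\le\Big(\sum\mu^2j\Big)^{1/3}\Big(\sum\mu j^2\Big)^{1/3}(XH)^{1/3}\le(4XH)^{1/3}.$$
Cauchy–Schwarz and (4) also give $\sum\mu j\le\sqrt{2H}$. Thus $\mathbb E\sum|\xi_h|\le2\kappa$, and (3)–(4) imply both expectation bounds.

These bounds hold from every starting pair $(h,x)$. So the cost $\delta_h^2/H^2+|\delta_h|/(\kappa H)$, which is at most $2$ per step, always has expected remaining total at most $16$. Cut the trajectory whenever the cost since the previous cut exceeds $32$. Each further cut has conditional probability at most $1/2$, and a total above $34\iota$ requires $\iota$ cuts. ∎

### B. Proof of Lemma 6

**Utility.** Write $Z_i$ as a planted part plus an independent Poisson part. Given $y$, the planted part averages $m$ independent variables of mean $y_i$. Each has magnitude at most $4w_i$ and second moment $4|y_i|/b_i\le4w_i|y_i|$.

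The Poisson part is centered. Its coefficients have magnitude at most $4w_i$, and its variance is $32/(m\lambda)$ per level. There are at most $\iota$ levels. Applying $e^x\le1+x+x^2$ for $|x|\le1$ to both parts proves the claim.

**Privacy.** Fix a slot and a target user with admissible inputs $y,y'$. Let $\Pi$ be the product Poisson law. By (1), every other user's message can be generated by tossing a fair coin and drawing either from $\Pi$ or from a residual law. Reveal these coins and the residual messages.

There remain $g$ shuffled messages: the target's and $g-1$ draws from $\Pi$. We have $g\ge n/(32\iota)$ except with probability $e^{-\iota}$. This is trivial for $n\le32\iota$ and is a Chernoff bound otherwise.

Adding token $\tau$ to a draw from $\Pi$ gives density $W(\tau)/q(\tau)$ relative to $\Pi$. So, with $\bar W$ the sum of the remaining messages, their density relative to $\Pi^g$ is
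$$F_y=1+\sum_\tau\phi_y(\tau)\Big(\frac{\bar W(\tau)}{gq(\tau)}-1\Big).$$

Under input $y$, the vector $\bar W$ consists of independent $\mathrm{Poisson}(gq(\tau))$ counts and at most one extra token. By (1), each of $F_y-1$ and $F_{y'}-1$ is a centered Poisson sum with variance and coefficients at most $\lambda/g$, plus a term in $[0,\lambda/g]$.

Bernstein's inequality bounds both by $O(\sqrt{\lambda\iota/g})$ in magnitude, except with probability $4e^{-\iota}$. For a large enough constant in the definition of $\lambda$, the privacy loss is then at most $\varepsilon_1=\varepsilon/(4\sqrt{m\iota})$. Each slot is therefore $(\varepsilon_1,5e^{-\iota})$-private, and Lemma 12 finishes the proof. ∎

### C. Proof of Lemma 3

There are at most $XAH+1$ rounds. By Lemmas 6 and 11, the stated round length ensures, with high probability, that
$$\sum_o|\hat\mu(z,o)-\mu^\pi(z)P_z(o)|\le\rho^2/2$$
for all rounds and triples. Hence $\|\hat P_z-P_z\|_1\le\rho$ at known triples.

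In the last round every unknown triple has $\mu^\pi(z)\le2\rho$, so that round's policy escapes with probability at most $2XH\rho$. Estimated and true escape probabilities differ by at most $H\rho/2$. Thus every policy escapes with probability at most $3XH\rho$.

Backward induction shows that $Q^0$ is valid and $Q^-\le Q^\star$. At known triples, $-2H\rho\le P_zc\le0$. This proves part 1.

At known triples we also have $u(z)\le4H\rho+P_z(V^0-V^-)$. Unrolling along the greedy policy $\pi^0$ of $Q^0$ gives
$$u(z)\le4H^2\rho+H\,\mathbb P(\text{escape when starting at }z\text{ and then following }\pi^0).\tag{5}$$
For each $h$, apply the escape bound to the policy that follows $\pi$ through step $h$ and $\pi^0$ afterwards. This gives
$$\sum_z\mu^\pi(z)u(z)\le H(4H^2\rho+3XH^2\rho)\le1/H.$$
Moreover, $v(z)-P_z(c^2+\kappa H|c|/m)\in[0,2]$. Lemma 5 applied to $Q^0$ completes part 2.

If $p>0$, a reachable unknown triple would permit escape with probability at least $p>3XH\rho$. So there is none, and (5) proves part 3. ∎

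### D. Proof of Theorem 4

Each user enters one batch, and later batches depend on her only through its output. Lemma 6 therefore gives privacy of the transcript. The computation consists of sampling, counter updates and backward induction.

The warm start incurs regret $\tilde O(X^7AH^{20}\alpha^{-4}\varepsilon^{-2})$, and failure events contribute $O(H)$. Condition on Lemma 3. Write $Q_k,\delta_k,\mu_k$ for the table, TD error and occupancy in main-phase episode $k$. Define the *surplus* $s_k(z)=-P_z\delta_k$.

For the analysis, stop the process if its table ceases to be valid. Until then, $Q^\star\le Q_k\le Q^0$.

**Step 1: concentration.** Apply Lemma 5 to $Q^0$ and $Q_k$. Except with probability $2^{1-\iota}$, the control-variate coordinates contribute at most $34\iota/\Lambda$ to the admissibility sum, and
$$\sum_h(\delta_k-c)^2\le136\iota\Gamma^2.$$
For $p>0$, this last bound holds because Lemma 3(3) gives $|\delta_k-c|\le1$.

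The third coordinates have at most $H$ nonzero entries, so by Cauchy–Schwarz they contribute at most $24\iota/\Lambda$. The count coordinates contribute at most $2/\Lambda$. The vector is therefore admissible, and zeroing inadmissible vectors biases each counter by at most $1$ in total.

We also have $P_z|\delta_k-c|\le2u(z)$. At unknown triples, $|\delta_k|\le H-h+1=u(z)$. At known triples,
$$\delta_k-c=(Q^0-Q_k)(z)-(V^0-V_k)(x'),$$
and both nonnegative terms have mean at most $(Q^0-Q^\star)(z)$.

Fix a triple and an interval of batches. Let $\nu=\sum_k\mu_k(z)$ over this interval, and let $t$ count its episodes that select $z$. By Lemmas 6 and 11, with high probability, the three private sums over every such interval satisfy
$$\begin{aligned}
|\hat\nu-\nu|&\le\ell\big(\sqrt{H\nu}+\sigma\sqrt{Ht}+H^2\big),\\
|\hat C-\nu P_zc|&\le\ell\big(\sqrt{v\nu}+H\sigma\sqrt t+H^2\big),\\
\Big|\hat G-\sum_k\mu_k(z)P_z(\delta_k-c)\Big|&\le\ell\big(\sqrt{H^2u\nu}+\Gamma\sigma\sqrt t+H^2\big).
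\end{aligned}\tag{6}$$
We work on this event from now on.

**Step 2: stage lengths.** Fix $z$. Let $\nu_j=\sum_{k\in\text{stage }j}\mu_k(z)$ and $N_j=\sum_{i\le j}\nu_i$.

The first line of (6) gives $|\hat\nu-\nu|\le(\nu+E)/4$. At a closure, $\hat\nu_j\ge E$. Hence $\hat\nu_j$ is within a factor $2$ of $\nu_j$, and $\hat N_j$ is within a factor $2$ of $N_j$.

Each closure multiplies $\hat N$ by at least $1+1/(32H)$. So there are $O(H\iota)$ stages, and $\sum_j\hat\nu_j/\hat N_j=O(\iota)$. Before a stage's last batch, its closing condition has not been met. Thus every stage, including a final unfinished one, satisfies
$$\nu_j\le\frac{N_{j-1}}{12H}+2E_{\rm fin}+n,\tag{7}$$
where $E_{\rm fin}$ is the final value of $E$.

**Step 3: validity.** Let $S_j=\sum_{k\in\text{stage }j}\mu_k(z)s_k(z)$. At a closure,
$$\Big|\frac{\hat\nu}{\hat N}\hat C-\nu_jP_zc\Big|\le\frac{\hat\nu}{\hat N}\Big(|\hat C-N_jP_zc|+|P_zc|\,|\hat N-N_j|\Big)+|P_zc|\,|\hat\nu-\nu_j|.$$
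Together with (6), $|P_zc|\le1/H$ and $v\ge1$, this gives $|\hat S_j-S_j|\le e_j$. The decrement $d_j$ of $Q(z)$ therefore satisfies
$$d_j\le S_j/\nu_j,\qquad S_j\le4\nu_jd_j+2e_j.\tag{8}$$

Within a stage, $Q(z)$ is constant and $V_{h+1}$ is nonincreasing, so the surplus is nondecreasing. Its weighted average $S_j/\nu_j$ is at most its current value. Thus the update preserves validity, and the process is never stopped.

For a final unfinished stage, set $d_j=Q(z)-Q^\star(z)$ and $e_j=0$. The second inequality in (8) still holds because $s_k\le Q_k-Q^\star$.

**Step 4: summation.** Telescoping along the greedy policy gives
$$\mathbb E_{\pi_k}\big[V_{k,h}(x_h)-V_h^{\pi_k}(x_h)\big]=\sum_{z\text{ at steps}\,\ge h}\mu_k(z)s_k(z).$$
Let $R=\sum_{k,z}\mu_k(z)s_k(z)$. Taking $h=1$ shows that $R$ bounds the main-phase regret. Summing over $h$ and using $Q^\star\ge Q^{\pi_k}$ gives
$$\sum_{k,z}\mu_k(z)(Q_k-Q^\star)(z)\le HR.$$

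The decrements at $z$ after episode $k$ total at most $(Q_k-Q^\star)(z)$. Hence $\sum_{z,j}N_{j-1}d_j\le HR$. At reachable triples, we also have $\sum_jd_j\le u(z)\le\Gamma$. Unreachable triples contribute nothing to $R$. So (7) and (8) give
$$R\le\frac R3+\sum_z\Big[4\Gamma(2E_{\rm fin}+n)+2\sum_je_j\Big].$$

Let $N(z)$ and $T(z)$ denote final values. Step 2 and Cauchy–Schwarz over stages yield
$$R\le\tilde O\Big(\sum_z\Big[\sqrt{(v+H+H^3u)N(z)}+\Gamma\sigma\sqrt{HT(z)}+H^3+Hn\Big]\Big).$$
By Lemma 3, $\sum_z(v+H+H^3u)N(z)=O(KH^2(1+\kappa^2/m))$. Since $\sum_aT(h,x,a)\le K$, we have $\sum_z\sqrt{T(z)}\le XH\sqrt{AK}$. Cauchy–Schwarz over the $XAH$ triples completes the proof. ∎

### E. Proof of Lemma 9

**Base gadget.** For integers $b,R\ge1$, the gadget $G(b,R)$ chooses a uniform point of the cycle $\mathbb Z_{8bR}$ and takes $b^2$ simple random walk steps. From the final position $x$, it ends at $+$ with probability $(1+\cos\omega x)/2$, where $\omega=\pi/(4b)$. Its width is $8bR$ and its length is at most $3b^2$.

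With $t$ walk steps left, $f=(1+(\cos\omega)^t\cos\omega x)/2$. Mark the nodes about to take a walk step with $x\bmod8b\in\{b+1,\dots,2b\}$, and let $i^\pm$ be the moves to $x\mp1$. For some $t<b^2$,
$$f(i^+)-f(i^-)=(\cos\omega)^t\sin(\omega x)\sin\omega\ge\Big(1-\frac{\pi^2}{32}\Big)\frac1{\sqrt2}\cdot\frac1{\sqrt2\,b}\ge\frac1{3b}.$$
This is an $(Rb^3,1/(8bR),1/(3b))$-marking.

**Composition.** Given a marked gadget $G$ of length $L$, replace each walk step of $G(q,1)$ by $8q$ periods of length $L$, one per position. In period $x$, a walker at $x$ who has not yet moved in this step runs $G$ and moves to $x\mp1$ on outcome $\pm$. Any other walker waits, remembering her position and whether she has moved.

The time index determines $x$, so a walker running $G$ need not store it. The width therefore grows by at most $16q$, and the new length is at most $10q^3L$.

Keep the marks in those copies of $G$ that replace marked nodes of $G(q,1)$. This changes $(M,\mu,\gamma)$ to $(q^3M,\mu/(8q),\gamma/(3q))$. After discarding unreachable nodes, every node still has probability at least the new $\mu$.

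After $d$ compositions starting from $G(b,R)$, the width is at most $8bR+16qd$ and the length is at most $3b^2(10q^3)^d$. Moreover,
$$M=Rb^3q^{3d},\quad \mu^{-1}=8bR(8q)^d,\quad \gamma^{-1}=3b(3q)^d,\quad M\mu\gamma^2=72^{-d-1}.$$

**Parameters.** If $X\ge\sqrt H$, take $d=0$, $b=\lfloor\sqrt H/8\rfloor$ and $R=\lfloor X/(8b)\rfloor$. Then $M=\Omega(XH)$ and $\gamma^{-1}=\Omega(\sqrt H)$.

Otherwise take $R=1$, $b=\lfloor X/16\rfloor$ and $B=H/(6b^2)>10$. Set
$$d=\lceil\log B/\log X\rceil\le D,\qquad q=\lfloor(B^{1/d}/10)^{1/3}\rfloor.$$
If $d\ge2$, then $B^{1/d}\ge\sqrt X\ge10$. So for every $d$ we have $1\le q\le X^{1/3}$ and $q^{3d}\ge B/80^d$. The hypothesis $X\ge C\log^2H$ ensures $16qd\le X/2$. Finally, $M\ge XH/(192\cdot80^d)$ and $\gamma^{-1}\ge M^{1/3}$.

In both cases $8bR\le X$ and $3b^2(10q^3)^d\le H/2$. These imply $\gamma^{-2}\le2H$ and $\mu^{-1}\le XH$. ∎

### F. Proof of Lemma 10

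All expectations are under $\theta$, and vectors are indexed by pairs $(i,a)$ with $\theta_i=0$. Define the score $\zeta_k=\zeta(U_k,\pi_k)$ as follows. Its $(i,a)$ entry is $\pm1$ if user $k$ plays $a$ at $i$ and moves to $i^\pm$, and is zero otherwise. Changing $\theta$ to $\theta^{i\to a}$ multiplies her trajectory law by $1+\Delta\zeta_k(i,a)$.

Each coordinate is visited at most once and then receives a fresh fair sign. Therefore $\|\zeta\|^2\le H$ and, for any fixed policy and vector $s$,
$$\mathbb E\zeta=0,\qquad \mathbb E\|\zeta\|^2\le2M\mu,\qquad \mathbb E\langle s,\zeta\rangle^2\le2\mu\|s\|^2,\qquad \mathbb Ee^{\langle s,\zeta\rangle}\le e^{\|s\|^2/2}.\tag{9}$$

Let $U'$ be an independent copy of $U_k$. Averaging the privacy inequality over the independent users shows that the laws of $(U_k,\mathcal T)$ and $(U',\mathcal T)$ are $(\varepsilon,\beta)$-close in both directions. For a function $\Phi$ of $(U_k,\mathcal T)$, write $\Phi'$ for its value at $(U',\mathcal T)$.

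We will use $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$. Denote the sum of divergences in the lemma by $\mathcal K$.

**The non-private bound.** Reveal each user's messages separately, which can only increase the divergences. Let $\bar\zeta_k$ be the mean of $\zeta_k$ given her messages and the transcript before her batch. Her messages have conditional likelihood ratio $1+\Delta\bar\zeta_k(i,a)$. The chain rule gives
$$\mathcal K\le\Delta^2\sum_k\mathbb E\|\bar\zeta_k\|^2.\tag{10}$$
By Jensen's inequality, each summand is at most $2M\mu\le2\gamma^{-2}$.

**The message bound.** Consider each set $J$ of at most $m$ positions in the output of user $k$'s batch. Let $s^J$ be the value $\bar\zeta_k$ would take if those were her messages, or zero if this is undefined. These vectors are functions of $\mathcal T$, and there are at most $(2mK)^m$ of them. Put
$$\Phi=\max_J\big\{\langle s^J,\zeta_k\rangle-\tfrac12\|s^J\|^2\big\}\le H/2.$$

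By (9), $\mathbb Ee^{\Phi'}\le(2mK)^m$. Privacy then gives $\mathbb P(\Phi>x)\le(2mK)^me^{\varepsilon-x}+\beta$. Integrating over $[0,H/2]$ yields $\mathbb E\Phi\le m\ln(2mK)+5/2$.

Her true positions are among the sets $J$, and $\mathbb E\langle\bar\zeta_k,\zeta_k\rangle=\mathbb E\|\bar\zeta_k\|^2$. Hence $\mathbb E\|\bar\zeta_k\|^2\le2\mathbb E\Phi$, and (10) gives the second bound.

**The crowd bound.** We may assume $16n\varepsilon^2\mu\le2\gamma^{-2}$, since otherwise the first bound is stronger. Then $n\le XH^2/\varepsilon^2$, and (2) gives $n\Delta\le1/2$ and $MA\Delta^2\le\varepsilon^2\mu$.

For a batch $b$ of size $n_b$, let $g_b$ be the mean of $\sum_{k\in b}\zeta_k$ given the past and the shuffled output. The likelihood ratio of this output is the conditional mean of $\prod_{k\in b}(1+\Delta\zeta_k(i,a))$, which is at least $1/2$.

Expand the product. Its terms are orthogonal given the past. So the ratio equals $1+\Delta g_b(i,a)$ plus a remainder of conditional second moment at most
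$$(1+\Delta^2)^{n_b}-1-n_b\Delta^2\le n_b^2\Delta^4.$$
With $F=\mathbb E\sum_b\|g_b\|^2$, the chain rule gives
$$\mathcal K\le2\Delta^2F+2MAKn\Delta^4.\tag{11}$$

Let $b(k)$ be user $k$'s batch and put $\Phi_k=\langle g_{b(k)},\zeta_k\rangle$. Then $F=\sum_k\mathbb E\Phi_k$, $|\Phi_k|\le nH$ and $\mathbb E\Phi'_k=0$. Apply privacy to the positive and negative parts, and then use (9):
$$\mathbb E\Phi_k\le\sinh(\varepsilon)\,\mathbb E|\Phi'_k|+2\beta nH\le\sinh(\varepsilon)\sqrt{2\mu\,\mathbb E\|g_{b(k)}\|^2}+2\beta nH.$$
Each batch occurs at most $n$ times in the sum over $k$. Thus
$$F\le\sinh(\varepsilon)\sqrt{2\mu KnF}+2\beta KnH.$$
Since $\beta H\le\varepsilon^2\mu$, this implies $F\le7Kn\varepsilon^2\mu$. Substituting in (11) gives the third bound. ∎

### G. Proof of Theorem 7

Take $\Delta=\frac18\sqrt{MA/(KI)}$. Since $M\le XH$ and $I\ge\varepsilon^2/(XH)$, the hypothesis on $K$ implies (2).

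From any node and under any policy, the probability of ending at $+$ differs from $f$ by at most $H\Delta/2\le\gamma/16$. Hence $V^\star(i^+)-V^\star(i^-)\ge H\gamma/4$. When $\theta_i\ne0$, every action other than $\theta_i$ therefore has gap at least $\Delta H\gamma/8$ at $i$.

For each deployed policy, compute its probability of playing $a$, given a visit to $i$, in the MDP with $\theta=0$. Let $\psi_{i,a}$ be the average of these probabilities over episodes. It is a function of the transcript, and $\sum_a\psi_{i,a}=1$.

Regret is the expected sum of action gaps. The factor-$2$ comparison of trajectory laws thus gives
$$\mathrm{Regret}_\theta(K)\ge\frac{K\mu\Delta H\gamma}{16}\sum_{i:\theta_i\ne0}\big(1-\mathbb E_\theta\psi_{i,\theta_i}\big).$$

Draw the $\theta_i$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $[A]$. The prior mean of the last sum is
$$\mathbb E\sum_{i:\theta_i=0}\frac1A\sum_a\big(1-\mathbb E_{\theta^{i\to a}}\psi_{i,a}\big)\ge\frac M4-\frac1A\sqrt{\frac{MA\,\Delta^2KI}{2}}\ge\frac M8,$$
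by Pinsker's inequality, Cauchy–Schwarz and Lemma 10. So some $\theta$ satisfies
$$\mathrm{Regret}_\theta(K)^2\ge2^{-20}H^2MAK\,\frac{(M\mu\gamma)^2}{I}.$$

With $\chi=M\mu\gamma^2$, the last fraction equals
$$\max\Big\{\frac{\chi^2}{2},\ \frac{\chi^2\gamma^{-2}}{2m\ln(2mK)+5},\ \frac{\chi M}{16n\varepsilon^2}\Big\}.$$
If $m\le H$, then $\ln(2mK)=O(\log K)$. If $m>H$, then $\kappa^2/m\le1$ and the first entry covers the message term. Lemma 9 now gives the theorem. ∎
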